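# Counting the Latent Features Created by Pairwise Penalties in Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise penalties are added to matrix factorization to simplify the latent vectors, by smoothing them or fusing them into subgroups. We show that they can nevertheless raise the rank of the estimate, even for a noiseless and fully observed matrix, and we determine by how much. Let $M$ have rank $r$ and let $\alpha$ be the ridge parameter. For all graphs and all nondecreasing penalties, including $\ell_1$, MCP and SCAD, a stationary point of rank $r\ell$ requires $\|M\|/\alpha\gtrsim\sqrt\ell\,e^{\pi\sqrt\ell}$. This threshold is attained up to a constant factor, so the largest number of latent features is asymptotic to $\pi^{-2}r\log^2(\|M\|/\alpha)$. For the squared penalty, we also give the exact maximum as a function of the condition numbers of the two graph regularizers. The first bound extends to noisy, partially observed matrices with data-dependent graphs.

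## I. Introduction

Ji, Tan, Xu and Chi [1] proposed to complete a matrix $M\in\mathbb R^{n\times m}$ by minimizing

$$
\begin{aligned}
F(X,Y)={}&\tfrac12\|\Psi_\Omega(M-XY^T)\|_F^2+\tfrac\alpha2\big(\|X\|_F^2+\|Y\|_F^2\big)\\
&+\sum_{i<j}w_{ij}\,p(\|x_i-x_j\|,\gamma_X)+\sum_{s<t}u_{st}\,p(\|y_s-y_t\|,\gamma_Y).
\end{aligned}\tag{1}
$$

Here $x_i,y_j\in\mathbb R^d$ are the rows of $X$ and $Y$, the operator $\Psi_\Omega$ sets unobserved entries to zero, $\alpha>0$, and the weights are nonnegative. The squared penalty $p(z,\gamma)=\gamma z^2$ gives graph regularized matrix factorization (GRMF) [2]. The $\ell_1$, MCP and SCAD penalties are used in [1] to merge latent vectors into subgroups.

Suppose all entries are observed. Without the pairwise terms, (1) is solved by shrinking the singular values of $M$. The estimate then has rank at most $\operatorname{rank}M$, however large $d$ is. The pairwise terms only pull latent vectors together, and the rank never exceeds the number of subgroups, so one might expect this to remain true. We therefore ask: *how many latent features can (1) extract from a matrix of rank $r$?*

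### A. Our contributions

First, we show that a rank-one matrix can produce arbitrarily many features, and we locate the signal strength at which each new feature becomes possible. The upper bound covers every stationary point and does not depend on the graphs, the nondecreasing penalty, or $n,m,d$. It is matched by global minimizers of GRMF and by stationary points for $\ell_1$, MCP and SCAD. For these three penalties, global minimizers also reach the order $r\log^2(\|M\|/\alpha)$.

Second, for GRMF with bounded graph strength, we give an exact formula for the largest rank. It is attained on unweighted paths. It is also attained in the subgroup-based model of [1], with just two subgroups on each side. Finally, we extend the general upper bound to the sampling model of [1].

The closest rank bound we know is McRae's [3]. It shows that the matrix LASSO has a solution of rank at most $1.1r$ under a restricted isometry condition. GRMF is a factored matrix LASSO after a change of variables [2], but that condition then forces $\kappa_X\kappa_Y\le17/15$ for the condition numbers defined in Section III-B. Work on the optimization landscape assumes a rank-deficient point [4], takes the solution rank as given [5], or also uses restricted isometry [6]. None of these rank or landscape results covers the nonconvex pairwise terms in (1).

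Our main step is to extract from each stationary point a matrix that solves a low-rank Sylvester equation and has *no small singular value*. Such solutions are known to have rapidly decaying singular values [7], so this matrix must have small order. Estimates of numerical rank thereby become bounds on exact rank.

### B. Organization of the paper and notations

Section II specifies the penalties and stationary points. Section III counts features under full observation, and Section IV treats partial observation. Section V gives examples and Section VI concludes. The proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, $\sigma_i$ is the $i$th largest singular value, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write

$$R=\Psi_\Omega(M-XY^T),\qquad \varphi(t)=\sqrt t\,e^{\pi\sqrt t}.$$

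## II. Optimization Framework

Our upper bounds need only the following property.

**Assumption 1.** The function $p(\cdot,\gamma):[0,\infty)\to[0,\infty)$ is nondecreasing.

We call $(X,Y)$ a *stationary point* if it is a local minimizer of (1), or if $p$ is locally Lipschitz and

$$
RY-\alpha X=\sum_{i<j}w_{ij}(e_i-e_j)g_{ij}^T,\qquad
R^TX-\alpha Y=\sum_{s<t}u_{st}(e_s-e_t)h_{st}^T.\tag{2}
$$

Here $g_{ij}$ is a Clarke subgradient of $p(\|\cdot\|,\gamma_X)$ at $x_i-x_j$, and $h_{st}$ is defined likewise. Stationary points of the augmented Lagrangian in [1] satisfy (2). Our upper bounds thus apply to the limits given by the convergence theorems there.

**Proposition 1.** *Under Assumption 1, every stationary point has the following properties.*

1. *The matrices $X$, $Y$ and $XY^T$ have the same rank $k$, and $R$ has at least $k$ singular values of size at least $\alpha$.*
2. *All $\|x_i\|^2$ and $\|y_j\|^2$ are at most $\omega^2/(4\alpha)$, where $\omega$ is the largest norm of a row or column of $\Psi_\Omega(M)$.*
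3. *If all entries are observed and one of the two pairwise sums is absent, then $k\le\#\{i:\sigma_i(M)>\alpha\}$.*

We call $k$ the *number of features*. By item 3, extra features under full observation require penalties on both factors. The proof is in Appendix A.

## III. Number of Latent Features

Throughout this section all entries are observed, and $r,\ell\ge1$ are integers.

### A. General Pairwise Penalties

**Theorem 1.**

*(a) Let Assumption 1 hold, and let $M=M^*+E$ with $\operatorname{rank}M^*\le r$ and $\|E\|<\alpha$. If (1) has a stationary point with $k$ features, then*

$$\frac{\|M^*\|}{\alpha-\|E\|}\ \ge\ c\,\varphi(k/r).$$

*(b) For all $r,\ell$, there is a GRMF instance with $\operatorname{rank}M=r$ and $\|M\|/\alpha\le C\varphi(\ell)$ whose global minimizers all have exactly $r\ell$ features whenever $d\ge r\ell$. Both graphs are weighted matchings.*

*(c) Let $p$ be locally Lipschitz, with a continuous positive derivative on some interval $(0,z_0)$. Then there is an instance with penalty $p$, with $\operatorname{rank}M=r$ and $\|M\|/\alpha\le C\varphi(\ell)$, that has a stationary point with $r\ell$ features.*

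The proof is in Appendix B. Inverting $\varphi$, the largest number of features over all instances with $\operatorname{rank}M\le r$ and $\|M\|/\alpha\le e^L$ is

$$\frac r{\pi^2}\big(L-\log L+O(1)\big)^2\qquad(L\to\infty),\tag{3}$$

uniformly in $r$. Matchings have no cycles, so the cycle-cutting step of the algorithm in [1] does not prevent this growth.

**Remark 1.** The extra features are not negligible. In the setting of (a), Proposition 1 and Weyl's inequality give $\sigma_{k-r}(XY^T)\ge\alpha-\|E\|$ whenever $k>r$.

For fusion penalties, the extra features are not confined to poor stationary points. The next result applies to $\ell_1$, MCP and SCAD, and is proved in Appendix C.

**Theorem 2.** *Fix $\gamma_X=\gamma_Y$. Let $p$ satisfy Assumption 1, be Lipschitz, and be $C^2$ with positive derivative near some $z_0>0$. For all $r,\ell$, there is an instance with*

$$\operatorname{rank}M=2r,\qquad \|M\|/\alpha\le C_p\,e^{C\sqrt\ell},$$

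*whose global minimizers all have at least $r\ell$ features when $d\ge n+m$. The constant $C_p$ depends only on the penalty.*

This gives the order of (3) for global minimizers. We do not determine their leading constant for these penalties.

### B. The Squared Penalty

Let $L_X,L_Y$ be the graph Laplacians. The GRMF regularizer equals $\frac12\operatorname{tr}(X^T\mathcal AX)+\frac12\operatorname{tr}(Y^T\mathcal BY)$, where

$$\mathcal A=\alpha I+2\gamma_XL_X,\qquad \mathcal B=\alpha I+2\gamma_YL_Y.$$

Let $K(x)$ be the complete elliptic integral of the first kind with modulus $x$. For $\kappa>1$, put

$$\tau(\kappa)=\frac{K(\sqrt{1-1/\kappa})}{K(1/\sqrt\kappa)}.$$

This function increases from $0$ to $\infty$. It is bounded above by $\pi^{-1}\log(16\kappa)$ and is asymptotic to this bound.

**Theorem 3.** *Fix $\kappa_X,\kappa_Y>1$. Among GRMF instances with $\operatorname{rank}M\le r$, $\mathcal A\preceq\alpha\kappa_XI$ and $\mathcal B\preceq\alpha\kappa_YI$, the largest number of features of a stationary point is exactly*

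$$r\Big\lceil\tfrac12\,\tau(\kappa_X)\,\tau(\kappa_Y)\Big\rceil.\tag{4}$$

*This number is attained by all global minimizers of an instance on two unweighted paths. For $r=1$, it is also attained in this way on weighted matchings, with $M$ a multiple of a sign matrix.*

The proof is in Appendix D. A rank-one sign matrix has at most two distinct rows and two distinct columns. Thus two subgroups on each side can already produce a solution of any prescribed rank.

**Remark 2.** Formula (4) equals $r$ exactly when

$$(\sqrt{\kappa_X}-1)(\sqrt{\kappa_Y}-1)\le2.\tag{5}$$

The same inequality governs when $PQ+QP\succeq0$ for all positive definite $P,Q$ with these condition numbers [8].

## IV. Statistical Properties

We use the observation model of [1]. Let $n\ge\max(m,3)$, and let $M^*$ have rank at most $r$ and entries bounded by $C_m$ in absolute value. The entries of $M-M^*$ are independent $\mathcal N(0,\sigma^2)$ variables. Each entry is observed independently with probability $\rho$. Put $D=\rho n$ and $\zeta=\sigma+C_m$.

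**Theorem 4.** *Suppose $D\ge\log n$. With probability at least $1-C/n$, the following holds simultaneously for all $d$, $\alpha$, graphs, and penalties satisfying Assumption 1. Let $(X,Y)$ be a stationary point with $k$ features, and put $\theta=\max_i\|x_i\|\max_j\|y_j\|$. If*

$$\alpha\ge C\zeta D^{3/4}\qquad\text{or}\qquad\alpha\ge C(\zeta+\theta)\sqrt D,$$

*then $\varphi(k/r)\le C\rho\|M^*\|/\alpha$. In particular, $k\le Cr\log^2(D+2)$.*

The proof is in Appendix E. Since the statement is uniform over graphs, it covers weights computed from the data, such as the adaptive weights of [1].

The second condition allows $\alpha$ at the usual noise level when the latent vectors are bounded. The first assumes nothing about them, but is larger by a factor $D^{1/4}$. We do not know whether this factor is necessary.

## V. Numerical Examples

### A. Two Features from a Rank-One Matrix

Take GRMF with $\alpha=1$, $\gamma_X=\gamma_Y=1/4$, $d\ge2$ and

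$$M=4\,(5,-5,3,-3)^T(2,-2,3,-3).$$

Let the only nonzero weights be $w_{34}=8$, $u_{12}=1$ and $u_{34}=17$. On the span of $(e_1-e_2)/\sqrt2$ and $(e_3-e_4)/\sqrt2$, the matrices $\mathcal A,\mathcal B,M$ become

$$A=\operatorname{diag}(1,9),\qquad B=\operatorname{diag}(2,18),\qquad N=\begin{pmatrix}80&120\\48&72\end{pmatrix}.$$

The invertible matrices

$$X=\sqrt3\begin{pmatrix}9&3\\5&1\end{pmatrix},\qquad Y=\sqrt3\begin{pmatrix}3&0\\4&1\end{pmatrix}$$

satisfy $(N-XY^T)Y=AX$ and $(N-XY^T)^TX=BY$. By Lemma 5 below, every global minimizer has rank two.

For comparison, when $r=1$ and $\kappa_X=\kappa_Y=10,\ 10^2,\ 10^4,\ 10^6$, formula (4) gives $2,\ 3,\ 8,\ 14$ features.

### B. The M-Type Penalty

Assumption 1 cannot be dropped. Consider the M-type penalty of [1], with $p(z,\gamma)=\gamma(2z-z^2)$ on $[0,2]$ and zero afterwards. Take $M=0$ fully observed, $m=n$, $d=n-1$, complete graphs with unit weights, and $\gamma n>\alpha+2$.

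Let the rows of $X=Y$ form a centered regular simplex of edge length $z$. Since $XX^TX=(z^2/2)X$, condition (2) reduces to

$$\alpha z+z^3/2+2\gamma n(1-z)=0.$$

This has a root in $(1,2)$. The zero matrix therefore has a stationary point with $n-1$ features.

## VI. Conclusions

Penalizing pairwise differences in both factors can create latent features that are absent from the data. For nondecreasing penalties, the worst-case number is given by (3), and for GRMF with bounded graph strength it is given exactly by (4). A fitted rank can therefore overstate the rank of the signal, but only by a squared logarithmic factor. The number of features on typical instances remains open.

## Appendix

### A. Proof of Proposition 1

**Lemma 1 (Contracting directions).** *Let $(X,Y)$ be stationary. Let $\Xi$ have rows $\xi_i$ such that $\langle\xi_i-\xi_j,x_i-x_j\rangle\ge0$ for all $i,j$, and $\xi_i=\xi_j$ whenever $x_i=x_j$. Then $\langle RY-\alpha X,\Xi\rangle\ge0$. The analogous statement holds for $Y$.*

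*Proof.* Under (2), the inner product equals $\sum w_{ij}\langle g_{ij},\xi_i-\xi_j\rangle$. Terms with $x_i=x_j$ vanish. In the others, Assumption 1 makes $g_{ij}$ a nonnegative multiple of $x_i-x_j$.

At a local minimizer, fix $\varepsilon>0$ and replace $X$ by $X-t(\Xi+\varepsilon X)$. For small $t>0$ no pairwise distance increases, so the smooth part of $F$ cannot decrease. Differentiate at $t=0$ and let $\varepsilon\to0$. ∎

Put $S=X^TRY$, $P=X^TX$ and $Q_0=Y^TY$. Taking $\Xi=XW$ gives $\langle S-\alpha P,W\rangle\ge0$ whenever $W+W^T\succeq0$. This includes all skew-symmetric and all positive semidefinite $W$. Together with the same argument for $Y$, we get

$$S=S^T,\qquad S\succeq\alpha P,\qquad S\succeq\alpha Q_0.\tag{6}$$

If $Xv=0$ or $Yv=0$, then $v^TSv=0$, and (6) makes both vanish. So $X$ and $Y$ have the same kernel, and the three ranks agree. After restricting to the orthogonal complement of this kernel, we may assume that $P,Q_0,S$ are positive definite $k\times k$ matrices.

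**Lemma 2 (Sylvester form).** *Let $k\ge1$ and $\rho>0$. There are $k\times k$ matrices $A,Q,H$, and matrices $U,V$ with orthonormal columns, such that*

$$AH+HQ=A^{1/2}U^T(R+\rho XY^T)V,\qquad A\succeq\alpha I,\quad H^TH\succeq\alpha I,\quad Q\succ0.$$

*In the setting of Theorem 3, also $A\preceq\alpha\kappa_XI$ and $H^TH\preceq\alpha\kappa_YI$.*

*Proof.* Set

$$U=XP^{-1/2},\quad V=YQ_0^{-1/2},\quad A=P^{-1/2}SP^{-1/2},\quad Q=\rho Q_0,\quad H=A^{1/2}P^{1/2}Q_0^{-1/2}.$$

Then $U^TRV=A^{1/2}H$, $\rho\,U^TXY^TV=A^{-1/2}HQ$ and $H^TH=Q_0^{-1/2}SQ_0^{-1/2}$. Now apply (6). For GRMF, $S=X^T\mathcal AX=Y^T\mathcal BY$, which gives the upper bounds. ∎

All singular values of $U^TRV=A^{1/2}H$ are at least $\alpha$. This completes item 1.

For item 2 we test a longest row, as in [9]. Let $x$ be such a row of $X$, and let $I=\{i:x_i=x\}$. Apply Lemma 1 with $\xi_i=x$ on $I$ and $\xi_i=0$ elsewhere. With $Z=XY^T$,

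$$\alpha|I|\,\|x\|^2\le\sum_{i\in I}\ \sum_{j:(i,j)\in\Omega}(M_{ij}-Z_{ij})Z_{ij}\le|I|\,\omega^2/4.$$

The same argument applies to $Y$.

For item 3, suppose the sum over columns is absent. Then $R^TX=\alpha Y$, so $M^TX=Y(\alpha I+P)$ and $S=\alpha Q_0$. By (6), $Q_0\succeq P$. Hence

$$X^TMM^TX\succeq(\alpha I+P)P(\alpha I+P)\succ\alpha^2X^TX,$$

and $\sigma_k(M)>\alpha$. ∎

### B. Proof of Theorem 1

Put $t_i=2\pi\sqrt i$ and

$$g(y)=\log\coth(|y|/2)=2\sum_{\nu\ge1\text{ odd}}e^{-\nu|y|}/\nu.$$

The nodes $t_i$ and the estimate (9) below follow Ganelius [10]. We include a proof, since the lower bound also needs the opposite estimate (8).

**Lemma 3 (Node estimates).** *For all real $t$ and integers $i\ge1$,*

$$\sum_{j\ge1}g(t-t_j)\ge t/4-C,\tag{7}$$

$$\sum_{j\ge1,\,j\ne i}g(t_i-t_j)\le t_i/4-\tfrac12\log i+C.\tag{8}$$

*Proof.* Since $g\ge0$, we may assume $t\ge0$. Put $h(x)=g(2\pi\sqrt x-t)$ and $x_0=t^2/(4\pi^2)$. The function $g$ is even, has integral $\pi^2/2$, and decays exponentially. Therefore

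$$\int_0^\infty h(x)\,dx=\frac1{2\pi^2}\int_0^\infty s\,g(s-t)\,ds=t/4+O(1).$$

For $y>0$ we have $g''(y)\ge|g'(y)|$. Also $\pi^2/x\ge\pi/(2x^{3/2})$ for $x\ge1/2$. By the chain rule, $h$ is convex on each side of $x_0$ within $[1/2,\infty)$.

For (8), take $x_0=i$. Convexity gives $h(j)\le\int_{j-1/2}^{j+1/2}h$ for $j\ne i$. On the omitted interval $|x-i|\le1/2$, we have $|2\pi\sqrt x-t_i|\le\pi/\sqrt i$. Since $g(y)\ge\log(2/|y|)$, the integral over this interval is at least $\log(2\sqrt i/\pi)$. This proves (8).

Inequality (7) is trivial if $x_0\le2$ or $x_0$ is an integer. Otherwise put $i=\lfloor x_0\rfloor$. The trapezoid rule on $[1,i]$ and on $[i+1,\infty)$ gives

$$\sum_{j\ge1}h(j)\ge\int_1^\infty h-\Big(\int_i^{i+1}h-\frac{h(i)+h(i+1)}2\Big).$$

Let $\delta=t_{i+1}-t_i$, so that $h(i),h(i+1)\ge g(\delta)$. On $[i,i+1]$ we have

$$\delta|x-x_0|/2\le|2\pi\sqrt x-t|\le\delta.$$

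Because $y\coth(y/2)$ increases, $h(x)\le g(\delta)+\log(2/|x-x_0|)$ there. The bracket is therefore at most $C$. Finally $\int_0^1h\le C$, since $x_0>2$. ∎

**Lemma 4 (Rank bound).** *Let $(X,Y)$ be stationary with $k$ features. Suppose $R+\rho XY^T=T+E$, where $\rho>0$, $\operatorname{rank}T\le r$ and $\|E\|<\alpha$. Then $\|T\|\ge c\,\varphi(k/r)(\alpha-\|E\|)$.*

*Proof.* Assume $k\ge1$ and use the matrices of Lemma 2.

*Removing $E$.* Let $\mathcal S(N)$ be the unique solution $H'$ of $AH'+H'Q=A^{1/2}N$. Testing this equation on a top singular pair $u,v$ of $H'$ gives

$$\|H'\|\,(u^TAu+v^TQv)\le(u^TAu)^{1/2}\|N\|.$$

Thus $\|\mathcal S(N)\|\le\|N\|/\sqrt\alpha$. For $N_0=U^TTV$ and $H_0=\mathcal S(N_0)$, it follows that

$$(\alpha-\|E\|)/\sqrt\alpha\le\sigma_k(H_0)\le\|T\|/\sqrt\alpha.$$

This settles the case $k<4r$. From now on let $j=\lfloor\sqrt{k/r}\rfloor-1\ge1$ and $J=j^2$.

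*A rational function.* Let $f(z)=\prod(z-z_i)/(z+z_i)$. Its zeros are $z_i=\frac\alpha2e^{t_J-t_i}$ for $1\le i\le J$, together with $j$ further copies of $\alpha/2$. For $z=\frac\alpha2e^{t_J-t}$ with $t<t_J$,

$$-\log|f(z)|=\sum_{i\le J}g(t-t_i)+j\,g(t_J-t).$$

The series for $g$ shows that $g(t_i-t)\le e^{t_J-t_i}g(t_J-t)$ for $i>J$. Also $\sum_{i>J}e^{t_J-t_i}\le(2\pi j+1)/(2\pi^2)\le j$. The last term in the display therefore dominates the tail of the sum in (7), and

$$|f(z)|\le Ce^{-\pi j/2}(z/\alpha)^{1/4}\qquad(z\ge\alpha/2).\tag{9}$$

*A low-rank correction.* Put $A'=A-\frac\alpha2I$ and $Q'=Q+\frac\alpha2I$. Both have spectrum in $[\alpha/2,\infty)$, and $A'H_0+H_0Q'=A^{1/2}N_0$. For one factor $f_i(z)=(z-z_i)/(z+z_i)$ and any matrix $W$,

$$W-f_i(A')Wf_i(Q')=2z_i(A'+z_iI)^{-1}(A'W+WQ')(Q'+z_iI)^{-1}.$$

Replacing $W$ by $f_i(A')Wf_i(Q')$ does not increase the rank of $A'W+WQ'$. So $H_1=f(A')H_0f(Q')$ differs from $H_0$ by a matrix of rank at most $(j^2+j)r\le k-(j+1)r$. Consequently,

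$$\|H_1\|_*\ge(j+1)\,r\,(\alpha-\|E\|)/\sqrt\alpha.\tag{10}$$

*An upper bound on the same norm.* We have

$$H_1=\int_0^\infty f(A')A^{1/2}e^{-sA'}N_0\,e^{-sQ'}f(Q')\,ds.$$

For unit vectors $u,v$, the spectral theorem, $A\preceq2A'$ and (9) show that both

$$\int_0^\infty s^{1/2}\|f(A')A^{1/2}e^{-sA'}u\|^2ds\quad\text{and}\quad\int_0^\infty s^{-1/2}\|f(Q')e^{-sQ'}v\|^2ds$$

are at most $C\sup_{z\ge\alpha/2}f(z)^2z^{-1/2}\le Ce^{-\pi j}/\sqrt\alpha$. Apply Cauchy–Schwarz to each term of a singular value decomposition of $N_0$. This gives

$$\|H_1\|_*\le Cr\|T\|e^{-\pi j}/\sqrt\alpha.$$

Compare with (10) and use $\sqrt{k/r}<j+2$. ∎

Part (a) of Theorem 1 is Lemma 4 with $\rho=1$ and $T=M^*$.

For the constructions, consider $k\times k$ matrices $A,B\succ0$ and $N$, and define

$$G(X,Y)=\tfrac12\|N-XY^T\|_F^2+\tfrac12\operatorname{tr}(X^TAX)+\tfrac12\operatorname{tr}(Y^TBY).$$

Call $(A,B,N)$ *full* if $G$ has a critical point with $X,Y$ invertible. Direct sums and orthogonal changes of row and column bases preserve this property. In particular, we may take $A$ and $B$ diagonal.

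**Lemma 5 (Realization).**

1. *If $A,Q\succ0$, $H$ is invertible and $AH+HQ=A^{1/2}N$, then $(A,H^TH,N)$ is full, with $XY^T=A^{-1/2}HQ$.*
2. *For a full triple and any $X',Y'$ of any common width,*
$$G(X',Y')\ge G(X,Y)+\tfrac12\|X'Y'^T-XY^T\|_F^2.$$
3. *Fullness is preserved by small perturbations of $(A,B,N)$.*
4. *Suppose a triple is full, and $U,V$ have orthonormal columns with $\mathcal AU=UA$ and $\mathcal BV=VB$. For $M=UNV^T$ and $d\ge k$, every global minimizer of GRMF has $k$ features.*

*Proof.* For item 1, take $X=A^{-1/2}HQ^{1/2}$ and $Y=Q^{1/2}$. The residual $R=N-XY^T=A^{1/2}H$ satisfies $RY=AX$ and $R^TX=BY$, where $B=H^TH$.

For any full triple, these two equations and the invertibility of $Y$ give $B=R^TA^{-1}R$. Expanding then yields

$$G(X',Y')-G(X,Y)=\tfrac12\|X'Y'^T-XY^T\|_F^2+\tfrac12\|A^{1/2}X'-A^{-1/2}RY'\|_F^2,$$

which proves item 2.

For item 3, take width-$k$ minimizers for a sequence of triples converging to $(A,B,N)$. They are bounded, and their values under $G$ converge to $\min G$. By item 2, their products converge to $XY^T$ and are eventually invertible.

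For item 4, we have $F(X',Y')\ge G(U^TX',V^TY')$. Equality holds exactly when the columns of $X'$ and $Y'$ lie in the ranges of $U$ and $V$. Now apply item 2. ∎

We also use Cauchy's inversion formula. For distinct $\xi_i>0$ and $\Gamma=[1/(\xi_i+\xi_j)]$,

$$\Gamma^{-1}=\Delta\Gamma\Delta,\qquad\Delta=\operatorname{diag}\bigg(\frac{\prod_l(\xi_i+\xi_l)}{\prod_{l\ne i}(\xi_i-\xi_l)}\bigg).\tag{11}$$

**Proof of (b).** Take $\alpha=1$. For $1\le i\le\ell$, put $a_i=e^{t_\ell-t_i}$ and $v_i=i^{-1/4}$. Define

$$A=Q=\operatorname{diag}(a_i),\qquad N=s\,vv^T,\qquad H_{ij}=\frac{s\sqrt{a_i}\,v_iv_j}{a_i+a_j}.$$

Then $AH+HQ=A^{1/2}N$. With $\xi_i=a_i$ in (11), estimate (8) gives $|\Delta_{ii}|\le Ca_ie^{t_i/4}/\sqrt i$. Since $\sqrt{a_ia_j}/(a_i+a_j)\le e^{-|t_i-t_j|/2}$, we obtain

$$|(H^{-1})_{ij}|=\frac{|\Delta_{ii}\Delta_{jj}|}{s\,v_iv_j\sqrt{a_j}\,(a_i+a_j)}\le\frac{Ce^{\pi\sqrt\ell}}s\,v_iv_j\,e^{-|t_i-t_j|/4}.$$

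The indices with a given value of $\lfloor\sqrt j\rfloor$ contribute at most $3$ to $\sum v_j^2$. Hence $\sum_jv_j^2e^{-|t_i-t_j|/4}\le C$ for every $i$. The Schur test with weight $v$ now gives $\|H^{-1}\|\le Ce^{\pi\sqrt\ell}/s$.

Choose $s=Ce^{\pi\sqrt\ell}$. Then $A\succeq I$, $B=H^TH\succeq I$, and $\|N\|\le2s\sqrt\ell\le C\varphi(\ell)$. By Lemma 5, the triple is full. For later use, its optimal product $Z$ equals $(A^{1/2}H)^T$ and $\|H\|\le\|N\|$. Therefore

$$\sigma_\ell(Z)\ge1,\qquad\Lambda:=\|N\|_F^2+\operatorname{tr}A+\operatorname{tr}B\le e^{C\sqrt\ell}.\tag{12}$$

Diagonalize $B$ and take a direct sum of $r$ copies. An isolated edge of weight $w$ gives $\mathcal A$ an eigenvector $(1,-1)/\sqrt2$ with eigenvalue $\alpha+4\gamma_Xw$. Matchings can thus realize all the required eigenvalues, and Lemma 5(4) proves (b).

**Proof of (c).** At the minimizer just constructed, every edge has nonzero length, because the reduced factors are invertible. Multiply $X,Y$ by $\varepsilon$, and multiply $M$, $\alpha$ and the weights by $\varepsilon^2$. This preserves (2) and $\|M\|/\alpha$, and puts all edge lengths in $(0,z_0)$ for small $\varepsilon$.

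An edge of length $z$ now contributes $\beta(x_i-x_j)$ to (2), for some $\beta\ge0$. It contributes the same under $p$ if its weight is changed to $\beta z/p'(z)$. Treat the column edges in the same way. ∎

### C. Proof of Theorem 2

It suffices to treat $r=1$. For a direct sum of instances, $F$ is the sum of their objectives plus half the squared norms of the off-diagonal blocks of $XY^T$. Each summand depends only on the Gram matrix of its latent vectors. When $d\ge n+m$, all summands can therefore be minimized in orthogonal subspaces. Every global minimizer then minimizes each summand and has zero off-diagonal blocks, so the ranks add.

The idea is to make $p$ act like a squared penalty by joining each latent vector to distant anchors. Take the triple in (12), with $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$. Let $G^*=\min G\le\Lambda/2$.

*Rescaling.* For $\eta\ge1$, rescale the factors by $\eta/z_0$, and rescale $M$, $\alpha$ and the weights accordingly. This preserves $\|M\|/\alpha$. Up to an additive constant, we may thus work with $\alpha=1$ and the penalty

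$$\psi(z)=\eta^2\,\frac{p(z_0z/\eta)-p(z_0)}{z_0\,p'(z_0)}.$$

It is nondecreasing and vanishes at $\eta$. For some $C_p\ge1$, it is $C_p\eta$-Lipschitz, it is at least $-C_p\eta^2$, and

$$\big|\psi(\sqrt{\eta^2+y})-y/2\big|\le C_py^2/\eta^2\qquad(0\le y\le\eta^2/C_p).$$

For matrices $X_1,Y_1$ with $\ell$ rows, define

$$G_0=\tfrac12\|N-X_1Y_1^T\|_F^2+\tfrac12\|X_1\|_F^2+\tfrac12\|Y_1\|_F^2,$$

$$\widetilde G=G_0+\sum_i(a_i-1)\psi\big(\sqrt{\eta^2+\|x_i\|^2}\big)+\sum_i(b_i-1)\psi\big(\sqrt{\eta^2+\|y_i\|^2}\big).$$

Both $G$ and $\widetilde G$ are at least $G_0$. If either is at most $\Lambda$, then all squared row norms are at most $2\Lambda$. Choosing $\eta^2=32C_p\Lambda^3$ gives

$$\min(G,\widetilde G)\le\Lambda\quad\Longrightarrow\quad|G-\widetilde G|\le1/8.\tag{13}$$

*The instance.* Add $n_0$ anchor rows and $n_0$ anchor columns, and set

$$M=N\oplus(\eta^2+1/n_0)\mathbf 1\mathbf 1^T.$$

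Join row $i\le\ell$ to each anchor row with weight $(a_i-1)/n_0$. Do the same for columns, using $b_i$. Let $X_a,Y_a$ be the anchor factors, with row means $\bar x,\bar y$, and let $\Pi$ be the total pairwise penalty. Expanding gives

$$F=n_0\eta^2+\tfrac12+G_0+\Pi+\mathcal E,$$

where

$$
\begin{aligned}
2\mathcal E={}&\|X_aY_a^T-\eta^2\mathbf 1\mathbf 1^T\|_F^2+n_0\|\bar x-\bar y\|^2+\|X_a-\mathbf 1\bar x^T\|_F^2\\
&+\|Y_a-\mathbf 1\bar y^T\|_F^2+\|X_1Y_a^T\|_F^2+\|X_aY_1^T\|_F^2.
\end{aligned}
$$

Place the minimizer of $G$ in the first $\ell$ coordinates and every anchor at $\eta e_{\ell+1}$. Comparing with this point and using (13), every global minimizer satisfies

$$G_0+\Pi+\mathcal E\le G^*+1/8.\tag{14}$$

Since $\Pi\ge-C_p\eta^2\Lambda$, it follows that $G_0+\mathcal E\le\Lambda_1:=\Lambda(1+C_p\eta^2)$. This bound does not depend on $n_0$.

*Locating the anchors.* Put $\varepsilon=\sqrt{2\Lambda_1/n_0}$ and assume $\varepsilon\le1$. The bound on $\mathcal E$ shows that the average distance of the anchor rows from $\bar x$ is at most $\varepsilon$. It also gives

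$$\|\bar x-\bar y\|\le\varepsilon,\qquad|\langle\bar x,\bar y\rangle-\eta^2|\le\varepsilon,\qquad|\langle x_i,\bar y\rangle|\le\varepsilon\quad(i\le\ell).$$

In particular $\|\bar x\|\le\eta+2$, while $\|x_i\|\le\sqrt{2\Lambda_1}$. Expanding $\|x_i-\bar x\|^2$ yields

$$\Big|\|x_i-\bar x\|-\sqrt{\eta^2+\|x_i\|^2}\Big|\le C\sqrt{\Lambda_1}\,\varepsilon.$$

The same holds for columns. By the Lipschitz bound on $\psi$,

$$|G_0+\Pi-\widetilde G|\le CC_p\eta\Lambda\sqrt{\Lambda_1}\,\varepsilon.$$

This is at most $1/8$ for some $n_0$ polynomial in $C_p$ and $\Lambda$.

Now (14) gives $\widetilde G(X_1,Y_1)\le G^*+1/4$, and (13) gives $G(X_1,Y_1)\le G^*+3/8$. By Lemma 5(2), $\|X_1Y_1^T-Z\|<1$. By (12), the submatrix $X_1Y_1^T$ of $XY^T$ has rank $\ell$. Finally, $M$ has rank two and its norm is polynomial in $C_p$ and $\Lambda\le e^{C\sqrt\ell}$. ∎

### D. Proof of Theorem 3

We first state the facts needed about Zolotarev numbers. For $0<\lambda<1$, the intervals $[-1,-\lambda]$ and $[\lambda,1]$ have cross-ratio $\chi=(1+\lambda)^2/(4\lambda)$. Let $Z_j(\chi)$ be their Zolotarev number of degree $j\ge1$.

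- Suppose the spectra of symmetric matrices $A$ and $-Q$ lie in disjoint intervals with cross-ratio $\chi$, and $\operatorname{rank}(AH+HQ)\le r$. Then $\sigma_{jr+1}(H)\le Z_j(\chi)\sigma_1(H)$. This is [7, Theorem 2.1] together with Möbius invariance.
- Equations (3.4) and (3.5) of [7] give
$$\tau(\chi)\,\tau\big(Z_j(\chi)^{-2}\big)=2j.\tag{15}$$
- There are $z_1,\dots,z_j>0$ and points $\xi_0<\dots<\xi_j$ in $[\lambda,1]$ such that $\prod_l(\xi_i-z_l)/(\xi_i+z_l)=(-1)^{j-i}\sqrt{Z_j(\chi)}$. This is the equioscillation of Zolotarev's extremal function [11], [12].

Since $Z_1(\chi)=(\sqrt\chi-1)/(\sqrt\chi+1)$, identity (15) also gives (5).

**Upper bound.** Suppose $k\ge jr+1$ with $j\ge1$, and apply Lemma 2 with $\rho=1$. Enclose the spectrum of $Q$ in $[q_1,q_2]$, where $0<q_1<q_2$. The intervals $[-q_2,-q_1]$ and $[\alpha,\alpha\kappa_X]$ have cross-ratio

$$\chi=\frac{(\alpha\kappa_X+q_1)(\alpha+q_2)}{(\alpha+q_1)(\alpha\kappa_X+q_2)}<\kappa_X.$$

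Moreover, $\kappa_Y^{-1/2}\le\sigma_k(H)/\sigma_1(H)\le Z_j(\chi)$. By (15), $\tau(\kappa_X)\tau(\kappa_Y)>2j$. This is false for $j=\lceil\tau(\kappa_X)\tau(\kappa_Y)/2\rceil$, which proves the upper bound.

**Lower bound.** Let $j=\lceil\tau(\kappa_X)\tau(\kappa_Y)/2\rceil-1$. We construct a full triple of order $j+1$ with

$$\operatorname{rank}N=1,\qquad\alpha I\prec A\prec\alpha\kappa_XI,\qquad\alpha I\prec B\prec\alpha\kappa_YI.\tag{16}$$

For $j=0$, Lemma 5(1) with scalars does this. For $j\ge1$, choose $\chi\in(1,\kappa_X)$ with $\tau(\chi)\tau(\kappa_Y)>2j$. Then $Z_j(\chi)^{-2}<\kappa_Y$. Put $\varepsilon=\sqrt{Z_j(\chi)}$.

Form $\Gamma$ and $\Delta$ in (11) from the points $\xi_0,\dots,\xi_j$, and set $H_0=|\Delta|^{1/2}\Gamma|\Delta|^{1/2}$. We compute its condition number by a Perron argument, in the spirit of Bauer [13].

By (11), $H_0^{-1}$ is conjugate to $H_0$ by a diagonal sign matrix. The condition number is therefore $\|H_0\|^2$. Define

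$$v_i=\frac{\prod_{l=1}^j(\xi_i+z_l)}{\prod_{l=0}^j(\xi_i+\xi_l)}>0.$$

Expand $\prod_l(x-z_l)/\prod_l(x-\xi_l)$ in partial fractions and evaluate at $x=-\xi_i$. Since $\Delta_{ii}$ has sign $(-1)^{j-i}$, equioscillation gives $v=\varepsilon\,\Gamma|\Delta|v$. By Perron's theorem, $\Gamma|\Delta|$ has spectral radius $1/\varepsilon$. This matrix is similar to the symmetric matrix $H_0$, so $H_0$ has condition number $1/Z_j(\chi)$. A suitable multiple $H$ of $H_0$ thus satisfies $\alpha I\prec H^TH\prec\alpha\kappa_YI$.

For small $\delta>0$, the map

$$\mu(x)=\alpha(1+\delta)\,\frac{1+\lambda}{2\lambda}\cdot\frac{x+\lambda-\delta^2}{x+1+\delta^2}$$

sends $[\lambda,1]$ into $(\alpha,\alpha\kappa_X)$ and $[-1,-\lambda]$ into $(-\infty,0)$. Put $A=\operatorname{diag}(\mu(\xi_i))$ and $Q=\operatorname{diag}(-\mu(-\xi_i))$. Then $A_{ii}+Q_{ll}$ is a constant multiple of

$$\frac{\xi_i+\xi_l}{(1+\delta^2+\xi_i)(1+\delta^2-\xi_l)}.$$

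Hence $AH+HQ$ has rank one, and Lemma 5(1) gives (16).

*Paths.* Diagonalize $B$ and take $r$ copies of the triple. On the unweighted path with $n$ vertices and $\gamma_X=\alpha(\kappa_X-1)/8$, the eigenvalues of $\mathcal A$ are

$$\alpha+\alpha(\kappa_X-1)\sin^2\frac{\pi i}{2n},\qquad0\le i<n.$$

They become dense in $[\alpha,\alpha\kappa_X]$ as $n$ grows, and likewise for $\mathcal B$. By Lemma 5(3), we may move the diagonal entries of $A$ and $B$ to distinct eigenvalues of $\mathcal A$ and $\mathcal B$, keeping $N$ fixed. Lemma 5(4) then applies.

*Sign matrices.* For $r=1$, sign changes and Lemma 5(3) let us assume $N_{il}=2\beta\sqrt{n_im_l}$, with $\beta>0$ and positive integers $n_i,m_l$. Realize $A_{ii}$ on $n_i$ disjoint edges. Let column $i$ of $U$ take the values $\pm(2n_i)^{-1/2}$ at the two ends of each of these edges. Define $V$ in the same way. All entries of $UNV^T$ are $\pm\beta$, and Lemma 5(4) applies again. ∎

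### E. Proof of Theorem 4

We use the following consequence of [14, Section 3]. Suppose an $n\times m$ matrix, $n\ge m$, has independent centered entries that are either all bounded by $\beta$ or all Gaussian with variance at most $\beta^2$. If the variances in each row and each column sum to at most $v$, then its norm is at most $C(\sqrt v+\beta\sqrt{\log n})$ with probability at least $1-1/n$.

Put $W=\Psi_\Omega(\mathbf 1\mathbf 1^T)-\rho\mathbf 1\mathbf 1^T$. By Chernoff's inequality, every row and column has at most $CD$ observed entries with probability at least $1-C/n$. Apply the stated bound to $W$, to $W\circ M^*$, and, conditionally on $\Omega$, to $\Psi_\Omega(M-M^*)$. Together with chi-squared tail bounds for the rows and columns, this gives

$$\|W\|\le C\sqrt D,\qquad\|\Psi_\Omega(M)-\rho M^*\|\le C\zeta\sqrt D,\qquad\omega\le C\zeta\sqrt D$$

with probability at least $1-C/n$. This event does not involve the graphs, the penalty, $d$ or $\alpha$.

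For any stationary point, $R+\rho XY^T=\rho M^*+E$, where

$$E=\big(\Psi_\Omega(M)-\rho M^*\big)-W\circ(XY^T).$$

Schur's inequality $\|W\circ(XY^T)\|\le\theta\|W\|$ gives $\|E\|\le C(\zeta+\theta)\sqrt D$. Proposition 1 gives $\theta\le C\zeta^2D/\alpha$. Either condition on $\alpha$, with a large enough constant, therefore implies $\|E\|\le\alpha/2$.

Lemma 4 now yields $\varphi(k/r)\le C\rho\|M^*\|/\alpha$. Finally, $\rho\|M^*\|\le\zeta D$ and $\alpha\ge\zeta\sqrt D$, so $\varphi(k/r)\le C\sqrt D$ and $k\le Cr\log^2(D+2)$. ∎
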